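\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\G{\boldsymbol G}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\malg{m_{\mathrm{alg}}}
\newcommand\eps{\varepsilon}
\newcommand\eul{\mathrm{e}}
\newcommand\pr{\mathbb P}
\newcommand\Erw{\mathbb E}
\newcommand\whp{w.h.p.}

\begin{document}

\title{A short proof of the information-theoretic threshold for group testing with near-constant tests per individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a random set of $k\sim n^\theta$ out of $n$ individuals is infected, with $0<\theta<1$ fixed, and that each individual draws $\Delta$ out of $m$ noiseless pooled tests uniformly with replacement. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick determined the sharp threshold on $m$ above which, for a suitable $\Delta$, the infected set can be recovered exactly. We give a short, elementary proof of both halves of their theorem. The upper bound rests on a symmetry that bounds the probability of each false solution by the reciprocal of one binomial coefficient. The lower bound exposes the infected individuals in two rounds and treats all $\Delta$ at once. As a by-product we obtain a brief proof of their converse for the {\tt DD} and {\tt SCOMP} algorithms on this design.
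\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In group testing, introduced by Dorfman~\cite{Dorfman}, a test is applied to a pool of individuals and reports whether the pool contains someone who is infected. We consider the non-adaptive problem, in which all pools are fixed in advance, and the random design of Aldridge, Johnson and Scarlett~\cite{AJS16,JAS}. In this design, denoted $\G=\G(n,m,\Delta)$, each of $n$ individuals makes $\Delta$ uniform \emph{draws} from a set of $m$ tests and joins the tests that it has drawn. All draws are independent.

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} found the number of tests that this design needs, to first order. Their proof proceeds test by test. Since the tests are dependent, much of the work goes into comparing $\G$ with auxiliary independent models. Here we proceed individual by individual. The individuals are independent to begin with, so no comparison is needed, and the sizes of the tests never enter the argument.

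\subsection{The information-theoretic threshold}
Fix $0<\theta<1$ and let $k\sim n^\theta$. The infected set $S$ is a uniformly random set of $k$ individuals, independent of $\G$. For a set $A$ of individuals let $\partial A$ be the set of tests drawn by members of $A$. Thus the test results reveal exactly the set $\partial S$ of positive tests. All logarithms are natural.

\begin{theorem}[{\cite[Theorem 1.1]{CGHL}}]\label{Thm_inf}
Let $0<\theta<1$ and $\eps>0$ be fixed, let $k\sim n^\theta$ and put
\[
\minf=\frac{k\log(n/k)}{\min\left\{1,\frac{1-\theta}{\theta}\log 2\right\}\log 2}.
\]
\begin{enumerate}
\item[(i)] If $m>(1+\eps)\minf$ and $\Delta=\lceil\frac mk\log2\rceil$, then with probability $1-o(1)$ the set $S$ is the unique smallest set $T$ with $\partial T=\partial S$. Hence exhaustive search recovers $S$ from $\G$ and $\partial S$, without being told $k$.
\item[(ii)] If $m<(1-\eps)\minf$, then for every $\Delta=\Delta(n)\geq1$, every algorithm that is given $\G$, $\partial S$ and $k$ outputs $S$ with probability $o(1)$.
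\end{enumerate}
\end{theorem}

The value of $\Delta$ in (i) is the one used in~\cite{CGHL}. Because $\frac{\theta}{1-\theta}\log(n/k)\sim\log k$, we can also write
\begin{equation}\label{eqminf}
\minf=\max\left\{\frac{k\log(n/k)}{\log2},\ (1+o(1))\frac{k\log k}{\log^22}\right\}.
\end{equation}

The idea for (i) is as follows. Suppose that $z$ tests are negative, and let $T$ be a rival to $S$ such that $S\cap T$ misses $w$ tests. To reproduce the results, the members of $T\setminus S$ have to miss precisely the right $z$ of these $w$ tests. Their draws favour no choice over another, so this has probability at most $1/\binom wz$. This one bound is strong enough for all rivals of size at most $k$, however close to $S$ they are.

For (ii) we first expose the draws of all but a small fraction of the infected individuals. Each remaining individual, infected or healthy, then lies entirely within the tests drawn so far with one and the same probability, independently of the others. An infected and a healthy individual of this kind can trade places unnoticed.

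\subsection{Efficient algorithms for group testing}
The main lemma behind (ii) also yields the second theorem of~\cite{CGHL}, which concerns two algorithms from~\cite{ABJ}. Both begin by discarding everyone who is in a negative test. In a second step they declare infected each individual who is the only remaining member of some positive test. The algorithm {\tt DD} stops there. The algorithm {\tt SCOMP} continues while some positive test contains nobody who has been declared infected. In each round it declares infected a remaining individual who lies in the largest number of such tests, breaking ties uniformly at random.

\begin{theorem}[{\cite[Theorem 1.2]{CGHL}}]\label{Thm_alg}
Let $0<\theta<1$ and $\eps>0$ be fixed, let $k\sim n^\theta$ and put
\[
\malg=\frac{k\log(n/k)}{\min\left\{1,\frac{1-\theta}{\theta}\right\}\log^22}.
\]
If $m<(1-\eps)\malg$, then for every $\Delta=\Delta(n)\geq1$ both {\tt DD} and {\tt SCOMP}, run on $\G$, output $S$ with probability $o(1)$.
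\end{theorem}

\subsection{Discussion and related work}
The closest earlier work is~\cite{CGHL} itself; its upper bound is also sketched in the monograph~\cite[Section 4.4]{AJS19}. That proof conditions on the test degrees, passes to a pairing model, replaces this by independent variables and pays for the replacement through a local limit estimate. It does so once for rivals that overlap little with $S$ and once more, under further conditioning, for rivals that overlap a lot. Rivals with fewer than $k$ members require a third argument. Lemma~\ref{Lemma_sym} below takes the place of all three. The lower bound in~\cite{CGHL} uses two second moment computations, a correction for repeated draws and a separate argument for $\Delta$ not of order $\log n$. We replace these by one application of Chebyshev's inequality to $|\partial A|$, after which only binomial variables remain.

Several ingredients are borrowed. The statement of Lemma~\ref{Lemma_private}, and its use against rivals close to $S$, are from~\cite{CGHL}; we give a direct proof. Their distinction between small and large overlaps survives as two ways of estimating $\binom wz$. Also from~\cite{CGHL} are the swap of an infected with a healthy individual, which builds on~\cite{ABJ,AJS16}, and the outline of the proof of Theorem~\ref{Thm_alg}. Decoding by the smallest consistent set is from~\cite{ABJ}, and the first bound in Lemma~\ref{Lemma_decode} is the counting bound of~\cite{BJA}. Johnson, Aldridge and Scarlett~\cite{JAS} applied McDiarmid's inequality to $|\partial A|$ and used the second inequality of Lemma~\ref{Lemma_calc}. They proved that recovery is possible above $\minf$ when $\theta\geq1/2$, and a version of (ii) with error probability bounded away from zero.

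The probability in Lemma~\ref{Lemma_sym} is the one that underlies the information density method of Scarlett and Cevher~\cite{SC}. Chen and Scarlett~\cite{CS} developed that method for the present design with noisy tests. They use it for small overlaps and analyse maximum likelihood decoding for large ones. Symmetry arguments occur in their work too, and we do not claim the symmetry as such to be new. Our point is that without noise it suffices at every overlap. Their converse, like ours, looks at only a small part of the infected set, which they treat by successive conditioning. The two-round exposure that we use instead is a standard device from random graph theory.

Recent work on threshold group testing~\cite{HMR} follows the strategy of~\cite{CGHL}. Finally, part (ii) is known to hold for arbitrary non-adaptive designs, by a longer argument based on the FKG inequality~\cite{Optimal,BPS}, and $\minf$ is attained in polynomial time on a different, spatially coupled design~\cite{Optimal}. We neither use nor reprove these extensions. Indeed, our proofs assume no result on group testing.

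\subsection{Notation}
Asymptotics refer to $n\to\infty$, and `\whp' means with probability $1-o(1)$. We assume that $n$ is large and, without loss of generality, that $\eps<1$. We write $\partial x$ for $\partial\{x\}$, and
\[
z(A)=m-|\partial A|
\]
for the number of tests that $A$ misses. An individual $x\notin A$ is \emph{covered} by $A$ if $\partial x\subseteq\partial A$. Let $Z_k$ be the number of $k$-sets $T$ with $\partial T=\partial S$. As $\G$ is independent of $S$, we treat $S$ as a fixed set whenever we estimate probabilities over the draws. Finally, $H(p)=-p\log p-(1-p)\log(1-p)$, with $H(0)=H(1)=0$.

\section{Getting started}

For integers $1\leq j\leq N$ and real $0<t\leq N$ we have the textbook estimates
\begin{equation}\label{eqbinom}
\binom Nj\geq\left(\frac Nj\right)^j,\qquad
\binom Nj\geq\frac{\exp(NH(j/N))}{N+1},\qquad
\sum_{0\leq i\leq t}\binom Ni\leq\left(\frac{\eul N}{t}\right)^t.
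\end{equation}
We also need McDiarmid's inequality~\cite{McD}: if $X$ is a function of at most $N$ independent random variables, and altering one of them changes $X$ by at most one, then
\begin{equation}\label{eqMcD}
\pr\left[|X-\Erw X|\geq t\right]\leq2\exp(-2t^2/N)\qquad(t>0).
\end{equation}
The constants in both halves of Theorem~\ref{Thm_inf} come from the following fact.

\begin{lemma}\label{Lemma_calc}
We have $H(p)\geq-2p\log p$ for $1/2\leq p<1$, and $\log(p)\log(1-p)\leq\log^22$ for $0<p<1$.
\end{lemma}
\begin{proof}
Since $\log$ is concave, the slope $-\log(t)/(1-t)$ of its chord from $t$ to $1$ decreases in $t\in(0,1)$. For $p\geq1/2$ we compare $t=1-p$ with $t=p$ and get
\[
\frac{-\log(1-p)}{p}\geq\frac{-\log p}{1-p}.
\]
Multiplying by $p(1-p)$ gives the first claim. The same inequality says that $\log(p)\log(1-p)$ has non-positive derivative on $[1/2,1)$. As this function is symmetric about $1/2$, the second claim follows.
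\end{proof}

Next we record two standard limits on what an algorithm can achieve.

\begin{lemma}\label{Lemma_decode}
The probability that an algorithm given $\G,\partial S,k$ outputs $S$ is at most $2^m/\binom nk$. For every $L\geq1$ it is also at most $\pr[Z_k<L]+1/L$.
\end{lemma}
\begin{proof}
Fix $\G$ and any random bits of the algorithm, and divide the $k$-sets $T$ into classes according to $\partial T$. The algorithm is correct on at most one set per class. There are at most $2^m$ classes, and at most $\binom nk/L$ of them have $L$ or more members. Both claims follow because $S$ is uniform and its class has size $Z_k$.
\end{proof}

\section{The information-theoretic upper bound}

In this section $m>(1+\eps)\minf$ and $\Delta=\lceil\frac mk\log2\rceil$. By \eqref{eqminf},
\begin{equation}\label{eqparam}
\frac mk\log2\geq(1+\eps)\log(n/k),\qquad 2^\Delta\geq k^{1+\eps-o(1)},\qquad k\Delta=(\log2+o(1))m\leq m.
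\end{equation}
We begin with the bound on a single rival.

\begin{lemma}\label{Lemma_sym}
For every set $T$ of individuals,
\[
\pr\left[\partial T=\partial S\mid\text{the draws of }S\right]\leq\binom{z(S\cap T)}{z(S)}^{-1}.
\]
\end{lemma}
\begin{proof}
The draws of $S$ determine the set $W$ of the $z(S\cap T)$ tests missed by $S\cap T$. The set of tests missed by $T$ is $W\setminus\partial(T\setminus S)$. The draws of $T\setminus S$ are independent of those of $S$, and their distribution is invariant under permutations of $W$. Hence all subsets of $W$ of size $z(S)$ are equally likely to be the set missed by $T$. The set of negative tests is one of them.
\end{proof}

To show that this binomial coefficient is large we need two properties of the draws of $S$.

\begin{lemma}\label{Lemma_conc}
W.h.p.\ we have $z(A)=(2^{-|A|/k}+o(1))m$ uniformly for all $A\subseteq S$.
\end{lemma}
\begin{proof}
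By \eqref{eqparam}, $\Erw z(A)=m(1-1/m)^{|A|\Delta}=(2^{-|A|/k}+o(1))m$. Moreover, $z(A)$ depends on at most $k\Delta\leq m$ draws, and altering one draw changes it by at most one. By \eqref{eqMcD} it deviates from its mean by $\sqrt{km}=o(m)$ or more with probability at most $2\eul^{-2k}$. Now take a union bound over the $2^k$ sets $A$.
\end{proof}

Call the tests in $\partial x\setminus\partial(S\setminus\{x\})$ the \emph{private} tests of $x\in S$.

\begin{lemma}\label{Lemma_private}
There is a constant $0<\delta<1/4$ such that \whp\ every $x\in S$ has at least $\delta\Delta$ private tests.
\end{lemma}
\begin{proof}
Fix $x\in S$. Expose the draws of $S\setminus\{x\}$, and then those of $x$ one at a time. Call a draw of $x$ \emph{wasted} if it hits a test that was drawn before, and at most $(1/2+\delta)m$ distinct tests were drawn before. Given the past, each draw is wasted with probability at most $1/2+\delta$. By a union bound over the set of unwasted draws and \eqref{eqbinom}, the probability that $x$ has fewer than $\delta\Delta$ unwasted draws is at most
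\[
\sum_{0\leq i\leq\delta\Delta}\binom\Delta i(1/2+\delta)^{\Delta-i}
\leq\left[(\eul/\delta)^\delta(1/2+\delta)^{1-\delta}\right]^\Delta.
\]
The bracket tends to $1/2$ as $\delta\to0$. Choose $\delta$ so that it is at most $2^{-1/(1+\eps/2)}$. Then the bound is $o(1/k)$ by \eqref{eqparam}, so \whp\ every $x\in S$ has at least $\delta\Delta$ unwasted draws. By Lemma~\ref{Lemma_conc}, \whp\ also $|\partial S|\leq(1/2+\delta)m$. In that case each unwasted draw of $x$ hits a test not drawn before, and thus gives $x$ a new private test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_inf}(i)]
Condition on draws of $S$ with the properties in Lemmas~\ref{Lemma_conc} and~\ref{Lemma_private}, and put $z=z(S)=(1/2+o(1))m$. Let $T\neq S$ be a set with $|T|\leq k$, and put $\ell=|S\setminus T|$ and $w=z(S\cap T)$. Then $1\leq\ell\leq k$ and $|T\setminus S|\leq\ell$. So by \eqref{eqbinom} the number of such $T$ with a given $\ell$ is at most
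\[
N_\ell=(\eul k/\ell)^\ell(\eul n/\ell)^\ell.
\]
We claim that
\begin{equation}\label{eqmain}
\binom wz\geq N_\ell\,(n/k)^{\eps\ell/2}.
\end{equation}
Given \eqref{eqmain}, Lemma~\ref{Lemma_sym} shows that the probability that some such $T$ has $\partial T=\partial S$ is at most $\sum_{\ell\geq1}(k/n)^{\eps\ell/2}=o(1)$, as required.

To prove \eqref{eqmain}, let $d=\lceil\delta\Delta\rceil$. By \eqref{eqparam} we have $dk\leq m/4+k\leq z$ and $d=\Omega(\log n)$. Fix a constant $0<\eta<1$ such that $\eta^{-d}\geq n^3$.

\emph{Case 1: $\ell\leq\eta k$.} The set $S\cap T$ misses the negative tests as well as the private tests of the members of $S\setminus T$. Hence $w\geq z+d\ell$, and
\[
\binom wz\geq\binom{z+d\ell}{d\ell}\geq\left(\frac{z}{d\ell}\right)^{d\ell}\geq\left(\frac k\ell\right)^{d\ell}\geq n^{3\ell}.
\]
This implies \eqref{eqmain}, because $N_\ell\leq(\eul^2kn)^\ell\leq n^{2\ell}$.

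\emph{Case 2: $\ell>\eta k$.} Let $p=2^{-\ell/k}\in[1/2,1)$. Lemma~\ref{Lemma_conc} gives $w=m/(2p)+o(m)$, whence $z/w=p+o(1)$. By \eqref{eqbinom}, the uniform continuity of $H$ and Lemma~\ref{Lemma_calc},
\[
\log\binom wz\geq\frac{m}{2p}H(p)-o(m)\geq-m\log p-o(m)=(1-o(1))\frac{\ell m}{k}\log2,
\]
uniformly in $T$. By \eqref{eqparam} this is at least $(1+\eps-o(1))\ell\log(n/k)$. Since $\log N_\ell\leq\ell\log(n/k)+2\ell\log(\eul/\eta)$, we again obtain \eqref{eqmain}.
\end{proof}

\section{The information-theoretic lower bound}

From now on $\Delta\geq1$ is arbitrary. Given the draws of a set $A$, the individuals outside $A$ are covered by $A$ independently, each with probability
\[
q(A)=(|\partial A|/m)^\Delta.
\]
The next lemma bounds $q(A)$ from below by a quantity that does not depend on $\Delta$.

\begin{lemma}\label{Lemma_cover}
Let $A$ be a fixed set of $s\geq1$ individuals and let $\lambda=s\Delta/m$. With probability at least $1-8m/s^2$,
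\[
|\partial A|\geq\left(1-\frac1{2\Delta}\right)(1-\eul^{-\lambda})m
\qquad\text{and}\qquad
q(A)\geq\frac12\exp\left(-\frac ms\log^22\right).
\]
\end{lemma}
\begin{proof}
The set $A$ misses a given test with probability $\pi=(1-1/m)^{s\Delta}\leq\eul^{-\lambda}$, and two given tests with probability $(1-2/m)^{s\Delta}\leq\pi^2$. Hence $|\partial A|$ has mean $(1-\pi)m$ and variance at most $\pi(1-\pi)m$. By Chebyshev's inequality,
\[
\pr\left[|\partial A|<\left(1-\frac1{2\Delta}\right)(1-\pi)m\right]
\leq\frac{4\Delta^2\pi}{m(1-\pi)}
\leq\frac{4\Delta^2}{m(\eul^\lambda-1)}
\leq\frac{8\Delta^2}{m\lambda^2}=\frac{8m}{s^2}.
\]
This gives the first inequality. It implies the second, because $(1-\frac1{2\Delta})^\Delta\geq\frac12$ and, by Lemma~\ref{Lemma_calc},
\[
(1-\eul^{-\lambda})^\Delta=\exp\left(-\frac ms\log(\eul^{-\lambda})\log(1-\eul^{-\lambda})\right)\geq\exp\left(-\frac ms\log^22\right).\qedhere
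\]
\end{proof}

\begin{proposition}\label{Prop_many}
If $m<(1-\eps)k\log(k)/\log^22$, then $Z_k\geq n/k$ \whp
\end{proposition}
\begin{proof}
Obtain $A$ from $S$ by removing a fixed set of $r=\lceil k/\log k\rceil$ individuals, and expose the draws of $A$. Since $|A|\sim k$ and $m=o(k^2)$, Lemma~\ref{Lemma_cover} shows that \whp\ $q=q(A)\geq k^{\eps/2-1}$. Condition on such draws. The number of covered individuals in $S\setminus A$ is binomial with mean $rq\to\infty$. The number of covered healthy individuals is binomial with mean $(n-k)q=\omega(n/k)$. So \whp\ $A$ covers some $x\in S\setminus A$ and at least $n/k$ healthy individuals $y$. For each such $y$ we have
\[
\partial x\cup\partial y\subseteq\partial A\subseteq\partial(S\setminus\{x\}),
\]
and therefore the $k$-set $(S\setminus\{x\})\cup\{y\}$ gives the same test results as $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_inf}(ii)]
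If $\minf=k\log(n/k)/\log2$, then Lemma~\ref{Lemma_decode} and \eqref{eqbinom} bound the success probability by $2^m(k/n)^k\leq(k/n)^{\eps k}=o(1)$. Otherwise \eqref{eqminf} shows that Proposition~\ref{Prop_many} applies with $\eps/2$ in place of $\eps$. Then Lemma~\ref{Lemma_decode} with $L=n/k$ completes the proof.
\end{proof}

\section{The {\tt SCOMP} algorithm}

\begin{proof}[Proof of Theorem~\ref{Thm_alg}]
For $\theta\geq1/2$ we have $\malg=\minf$, and Theorem~\ref{Thm_inf}(ii) applies. So assume that $\theta<1/2$, in which case $m<(1-\eps)k\log(n/k)/\log^22$. In two extreme cases every algorithm fails \whp\ If $m<k$, this follows from Lemma~\ref{Lemma_decode}. If $\Delta>\log^3n$, then $\Erw z(S)\leq m\eul^{-k\Delta/m}=o(1)$, so \whp\ all tests are positive. For fixed $\G$ and fixed random bits an algorithm is correct on at most one $k$-set with this outcome, so it succeeds with probability at most $o(1)+1/\binom nk$.

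Now let $m\geq k$ and $\Delta\leq\log^3n$. Lemma~\ref{Lemma_cover} with $A=S$ shows that \whp
\[
|\partial S|\geq\frac m2(1-\eul^{-k/m})\geq\frac k4
\qquad\text{and}\qquad q(S)\geq\frac12(k/n)^{1-\eps}.
\]
Condition on such draws of $S$. Call a healthy individual a \emph{decoy} if its draws are $\Delta$ distinct positive tests. The healthy individuals are decoys independently, each with probability at least $q(S)(1-\Delta^2/|\partial S|)\geq q(S)/2$. Hence the number of decoys is binomial with mean $\mu\geq k(n/k)^\eps/5$, and \whp\ it is at least $\mu/2$. By symmetry the first draw of a decoy is uniform on $\partial S$. So the probability that some positive test contains no decoy is at most $m\eul^{-\mu/m}=o(1)$.

Neither decoys nor infected individuals are discarded in the first step. Thus \whp\ every positive test keeps at least two distinct members, the second step declares nobody infected, and {\tt DD} outputs the empty set. {\tt SCOMP} then makes its first choice uniformly among the remaining individuals that lie in $\Delta$ distinct tests. At least $\mu/2=\omega(k)$ of these are decoys and at most $k$ are infected. Hence \whp\ {\tt SCOMP} declares a healthy individual infected.
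\end{proof}

\end{document}
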